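# The Price of Half-Duplex Operation in Wireless Networked Control: Optimal Cost over Static Channels and Exact Stability Conditions over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a wireless networked control system (WNCS) whose half-duplex (HD) controller either receives a measurement or sends commands in each slot, with perfect acknowledgments and positive definite noise and cost matrices. For static channels and $v$-step controllable plants, Huang *et al.* determined when the optimal average cost is finite. For the same setting, with schedules that do not depend on the measured values, we determine this cost up to constant factors, uniformly over the whole stability region. Its ratio to the full-duplex (FD) cost is an explicit product over the iterated logarithms of the inverse downlink stability margin. A multi-threshold policy attains this order, whereas the persistent policy can lose an unbounded factor. For irreducible finite-state Markov channels with known current state, we give a necessary and sufficient condition for a stabilizing optimal policy to exist. Finally, when commands and schedule are designed jointly, we show that HD and FD controllers have the same stability region for every linear plant and buffer length, and we characterize this region.

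## I. Introduction

Industrial Internet of Things applications increasingly close their feedback loops over wireless links. Measurements reach the controller on an uplink, commands reach the actuator on a downlink, and both links lose packets. The classical theory allows the two links to be used at once [2]. An HD controller has to choose between them, a problem considered for lossless links in [3].

Huang, Liu, Li, Vucetic and Savkin [1] treated lossy links. Their main result [1, Theorems 1 and 3] concerns $v$-step controllable plants with system matrix $\mathbf A$ and static loss probabilities $p_s,p_c$. It states that a stabilizing optimal policy exists iff $\rho^2(\mathbf A)\max\{p_s,p_c\}<1$. The costs of the optimal, persistent and FD policies were compared only numerically. For Markov fading, [1, Theorem 4] gives a necessary and a sufficient condition that do not match. Plants that are not $v$-step controllable were handled by an approximation.

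The stability result was later extended to several plants and frequencies with independent losses [4]. Threshold structures were obtained for an energy-harvesting sensor under a discounted cost [5]. The same age dynamics, with a linear cost, arise for HD relays [6], [7]. For Markov fading, exact conditions are known for remote estimation, which has no downlink [8], [9], and Markov jump system methods cover loops with a lossy downlink only [10], [11]. To our knowledge, neither the order of the optimal HD cost nor the exact HD condition under fading has been determined.

The contributions of this paper are the following.

- For static channels and $v$-step controllable plants, we replace the finiteness criterion of [1] by matching upper and lower bounds on the optimal cost over the policy class of [1]. The constants do not depend on the channels. We give an explicit order-optimal policy, and we show that the persistent policy is not order-optimal.
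- For the same plants over irreducible Markov channels, possibly correlated across the two links, we close the gap in [1, Theorem 4] and prove that the optimum is attained.
- With jointly designed commands, we remove the controllability assumption and obtain an exact stabilizability condition for every buffer length.

Section II describes the model, and Section III reduces the cost to two age variables. Sections IV, V and VI treat static channels, fading channels and general plants, respectively. Section VII gives examples and Section VIII concludes.

*Notations:* $\rho(\cdot)$ is the spectral radius and $\mathbf 1$ is the all-ones vector. We write $x^+=\max\{x,0\}$ and $\ln_+x=\ln\max\{x,1\}$. $\mathbb E[X;E]$ is the expectation of $X$ times the indicator of $E$. $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $(\mathbf A,\mathbf B,\mathbf K,\mathbf Q,\mathbf R,v)$, and **not on the channels**. $X\asymp Y$ means $X\lesssim Y\lesssim X$.

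## II. System Model

### A. Dynamic Plant

The plant and its average cost are
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k,\qquad J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E[\mathbf x_k^\top\mathbf Q\mathbf x_k].$$
The disturbances are i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$, and $\mathbf x_0=\mathbf w_{-1}$. We assume $\mathbf Q,\mathbf R\succ0$, as in the proof of [1, Lemma 1], and
$$\lambda\triangleq\rho^2(\mathbf A)>1.$$
The plant is *stabilized* if $J<\infty$.

### B. Wireless Channel

The channel state $h_k$ is an irreducible finite Markov chain with row-stochastic transition matrix $\mathbf D$. In state $h$, the uplink and the downlink are unavailable with probabilities $\omega_h$ and $\xi_h$ in $[0,1]$. Given the states, different slots are independent. The channel is independent of the disturbances, and the controller knows $h_k$ in slot $k$. Put
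$$r_s=\rho(\operatorname{diag}(\omega)\mathbf D),\qquad r_c=\rho(\operatorname{diag}(\xi)\mathbf D).$$
A *static* channel has one state, so that $r_s=p_s$ and $r_c=p_c$. Two independent ergodic chains, one per link as in [1], are covered by their product chain.

### C. HD Operation and Predictive Control

The action $a_k=1$ selects the uplink and $a_k=2$ the downlink. A transmission succeeds if its link is available. The indicators $\delta_k$ and $\gamma_k$ of a successful uplink and downlink are known to the controller after slot $k$.

An uplink packet carries $\mathbf x_k$. A downlink packet carries commands for slots $k,\dots,k+v-1$ and overwrites the actuator's buffer. An empty buffer gives zero input.

Except in Section VI, we use the estimator and commands of [1]. The plant is $v$-step controllable, i.e., $\boldsymbol\Phi=\mathbf A+\mathbf B\mathbf K$ satisfies $\boldsymbol\Phi^v=\mathbf 0$. The packet is $(\mathbf K\boldsymbol\Phi^i\hat{\mathbf x}_k)_{0\le i<v}$, where $\hat{\mathbf x}_0=\mathbf 0$ and
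$$\hat{\mathbf x}_{k+1}=\mathbf A\big(\delta_k\mathbf x_k+(1-\delta_k)\hat{\mathbf x}_k\big)+\mathbf B\mathbf u_k .$$

A *policy* chooses $a_k$, possibly at random, from the channel states seen so far and the past actions and outcomes. As in [1], it does not use the measured values. A *strategy* is more general: it chooses both the action and the commands from everything the controller knows at the start of the slot. An FD controller may use both links in a slot.

## III. Analysis of the Scheduling Problem

### A. Average Cost

The ages of [1] start from $\tau_0=\phi_0=1$ and obey
$$\tau_{k+1}=\begin{cases}1,&\delta_k=1,\\ \tau_k+1,&\text{otherwise},\end{cases}\qquad \phi_{k+1}=\begin{cases}\tau_k+1,&\gamma_k=1,\\ \phi_k+1,&\text{otherwise}.\end{cases}\tag{1}$$
We call $d=\phi-\tau$ the *gap*. In HD operation, an uplink success sets the gap to the current $\phi$, a downlink success sets it to zero, and a failure leaves it unchanged.

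Let $\kappa/2+1$ be the size of the largest Jordan block of $\mathbf A$ with an eigenvalue of modulus $\rho(\mathbf A)$. Define
$$g(j)=\operatorname{Tr}\big(\mathbf Q\mathbf A^j\mathbf R(\mathbf A^j)^\top\big),\qquad c(\phi)=\sum_{j=0}^{\phi-1}g(j),\qquad f(\phi)=\phi^\kappa\lambda^\phi .$$
The Jordan form gives $g(j)\asymp(j+1)^\kappa\lambda^j$, and hence $c\asymp f$.

**Proposition 1.** Let $\mathbf Q_v=\sum_{i=1}^{v-1}(\boldsymbol\Phi^i)^\top\mathbf Q\boldsymbol\Phi^i$. For every HD or FD policy,
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Big[c(\phi_k)+\gamma_k\sum_{j=\tau_k}^{\phi_k-1}\operatorname{Tr}\big(\mathbf Q_v\mathbf A^j\mathbf R(\mathbf A^j)^\top\big)\Big].\tag{2}$$
In particular, $J\asymp\bar f\triangleq\limsup_T\frac1T\sum_{k<T}\mathbb Ef(\phi_k)$. If the policy is combined with any other commands, then still $J\gtrsim\bar f$.

*Proof:* See Appendix A. ∎

**Remark 1.** For every $v$, the problem is thus a Markov decision process (MDP) with state $(\tau,\phi,h)$. The formulation in [1] uses $2v$ age variables.

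### B. Tail of the Age

A *run* is a block of consecutive slots given to one link. It ends at its first success, or earlier if the policy switches links.

**Lemma 1.** Suppose that a policy uses a bounded number of runs to reach each next downlink success, and that one of these runs is a successful uplink run. Then for each $p>\max\{r_s,r_c\}$ there is $C$, depending on the policy, channel and initial state, such that $\mathbb P[\phi_k>j]\le Cp^j$ for all $k,j$.

*Proof:* Given the past, an uplink run lasts more than $j$ further slots with probability at most $\|(\operatorname{diag}(\omega)\mathbf D)^j\mathbf 1\|_\infty$. The same holds for the downlink with $\xi$. Hence the total length $L$ of boundedly many consecutive runs satisfies $\mathbb E[p^{-L}\mid\text{past}]\le C$.

For $j\le k$, the event $\phi_k>j$ implies that slots $k-j,\dots,k-1$ contain at most one downlink success. They are then covered by boundedly many runs, and Markov's inequality applies. Larger $j$ are handled by $\phi_k\le\phi_0+k$. ∎

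## IV. Static Channels: Optimal Average Cost

Assume that the condition of [1] holds, and define the stability margins
$$\varepsilon_s=1-\lambda p_s>0,\qquad \varepsilon_c=1-\lambda p_c>0,\qquad \varepsilon=\min\{\varepsilon_s,\varepsilon_c\}.$$
Let $J^*$ be the infimum of $J$ over HD policies. Let $J_{\rm FD}$ be the cost when both links are used in every slot.

### A. Multi-Threshold Policy

Let $\psi(m)=\lambda^{m-\sqrt m}$. Fix a sufficiently large $m_*\ge4$ that depends only on $\lambda$. In particular, we require $(\lambda-1)m_*\ge\lambda$ and $\psi(m)\ge2\lambda m^2$ for $m\ge m_*$.

Starting from $1/\varepsilon_c$, apply $\psi^{-1}$ as long as the current number is at least $\psi(m_*)$. This yields
$$m_0<\dots<m_r=1/\varepsilon_c,\qquad m_{i+1}=\psi(m_i),\qquad m_0<\psi(m_*),$$
with $m_0\ge m_*$ if $r\ge1$. The *level* of a gap $d\ge1$ is the least $i<r$ with $d\le m_i$, or $r$ if there is none. The policy is
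$$a=\begin{cases}1,&\text{if } d=0,\text{ or if } d\text{ has level } i<r\text{ and }\tau>m_i,\\ 2,&\text{otherwise}.\end{cases}\tag{3}$$
Thresholds on the age and the gap also appear in [1], [6]. The new feature of (3) is their tower-like spacing.

### B. Order of the Optimal Cost

Let $\ln_+^{(i)}$ denote the $i$-fold iterate of $\ln_+$, and define
$$b(y)=1+\frac{(\lambda-1)y}{\varepsilon_sy+\ln\lambda},\qquad \Lambda(x)=\prod_{i\ge1}b\big(\ln_+^{(i)}x\big).$$
Since $b(0)=1$, only finitely many factors differ from one.

**Theorem 1.** For a $v$-step controllable plant, uniformly over all static channels with $\lambda\max\{p_s,p_c\}<1$,
$$\boxed{\;J^*\asymp J_{\rm FD}\,\Lambda(1/\varepsilon_c),\qquad J_{\rm FD}\asymp\frac{1}{\varepsilon_s\,\varepsilon_c\,\varepsilon^{\kappa}}.\;}$$
Policy (3) attains this order. The lower bound on $J^*$ also holds for policies combined with arbitrary commands.

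*Proof:* See Appendix B. ∎

**Corollary 1.** Let $y_i=\ln_+^{(i)}(1/\varepsilon_c)$, and let $N=\ln^*(1/\varepsilon_c)$ be the number of $i\ge1$ with $y_i\ge1$. Put $\vartheta=(\lambda-1)/\ln\lambda$.

1. If $p_c$ is fixed, then $J^*/J_{\rm FD}$ is bounded in $p_s$.
2. If $\varepsilon_s\ln(1/\varepsilon_c)\le1$, and in particular if $p_s\ge p_c$, then $J^*/J_{\rm FD}\asymp\vartheta^Ny_1y_2\cdots y_N$.
3. If $p_s$ is fixed, then $J^*/J_{\rm FD}$ is of order $\chi^N$, where $\chi=1+(\lambda-1)/\varepsilon_s$. Here the constants may depend on $p_s$.

*Proof:* We have $1\le b(y)\le1+\vartheta y$. This gives the first claim, and it bounds the single possible factor with $0<y_i<1$. For $y\ge1$,
$$e^{-\varepsilon_sy/\ln\lambda}\le \frac{b(y)}{\vartheta y}\le e^{1/(\vartheta y)},$$
and $b(y)=\chi e^{O(1/y)}$ for fixed $\varepsilon_s$. Since $y_{i+1}\le y_i/e$, we have $\sum_{i\le N}1/y_i\le2$ and $\sum_iy_i\le2y_1$. The other two claims follow. ∎

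**Remark 2.** The product has the following interpretation. During a long downlink outage, the controller's measurement becomes stale. Refreshing it delays a correction that is already urgent, which multiplies the expected cost of that correction. Refreshes should therefore be rare. The proof shows that, up to constants, one is needed for each exponentiation of the age, and each contributes one factor $b$.

### C. Persistent Policy: A Benchmark

The persistent policy of [1] selects the uplink iff $d=0$.

**Proposition 2.** Under the assumptions of Theorem 1, the persistent policy has cost $J_{\rm per}\asymp J_{\rm FD}/\varepsilon_c$. Consequently, $J_{\rm per}/J^*\to\infty$ as $\varepsilon_c\to0$, uniformly in $p_s$.

*Proof:* See Appendix B. ∎

**Remark 3.** The near-optimality of this policy in the simulations of [1] therefore does not extend to downlinks near the critical loss rate.

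## V. Extension to Fading Channels

**Theorem 2.** For a $v$-step controllable plant and the channel of Section II-B, a stationary and deterministic optimal policy with finite cost exists iff
$$\rho^2(\mathbf A)\max\{r_s,r_c\}<1.\tag{4}$$
If (4) fails, no HD or FD strategy stabilizes the plant, whether or not it is $v$-step controllable.

*Proof:* See Appendix C. ∎

**Remark 4.** Since $\min_h\omega_h\le r_s\le\max_h\omega_h$, and similarly for $r_c$, Theorem 2 implies both conditions of [1, Theorem 4] for these channels. The uplink half of (4) is the remote-estimation condition of [8, Theorem 1].

## VI. Extension to General Plants

Now let $(\mathbf A,\mathbf B)$ and $v\ge1$ be arbitrary, with $\rho(\mathbf A)>1$. Choose real coordinates in which $\mathbf A=\operatorname{diag}(\mathbf A_u,\mathbf A_s)$, where $\mathbf A_u$ has exactly the eigenvalues of modulus at least one. Let $\mathbf B_u$ be the corresponding rows of $\mathbf B$, and put
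$$\mathbf B_v=[\mathbf B_u,\ \mathbf A_u^{-1}\mathbf B_u,\ \dots,\ \mathbf A_u^{1-v}\mathbf B_u].$$
For matrices $\mathbf X_h$, write $\bar{\mathbf X}_h=\sum_{h'}D_{hh'}\mathbf X_{h'}$.

**Theorem 3.** For the channel of Section II-B, the following are equivalent.

1. Some HD strategy stabilizes the plant.
2. Some FD strategy stabilizes the plant.
3. $\rho^2(\mathbf A)r_s<1$, and there exist $\mathbf X_h\succ0$ and $\mathbf K_h$ such that, for all $h$,
$$\mathbf X_h\succ\xi_h\mathbf A_u^\top\bar{\mathbf X}_h\mathbf A_u+(1-\xi_h)(\mathbf A_u+\mathbf B_v\mathbf K_h)^\top\bar{\mathbf X}_h(\mathbf A_u+\mathbf B_v\mathbf K_h).\tag{5}$$

*Proof:* See Appendix D. ∎

**Remark 5.** Condition (5) is the usual coupled Lyapunov test for Markov jump systems [11]. Theorem 3 shows that sharing the slots with the uplink does not tighten it. If $\mathbf B_v$ has full row rank, statement 3 is equivalent to (4). Necessity follows from Theorem 2. For sufficiency, take $\mathbf B_v\mathbf K_h=-\mathbf A_u$ and $\mathbf X_h=\sum_{j\ge0}[(\operatorname{diag}(\xi)\mathbf D)^j\mathbf 1]_h(\mathbf A_u^j)^\top\mathbf A_u^j$.

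## VII. Numerical Examples

We evaluate the formulas for the plant of [1], $\mathbf A=\begin{bmatrix}1.1&0.2\\0.2&0.8\end{bmatrix}$, for which $\lambda=1.44$, $\kappa=0$ and $\vartheta\approx1.21$.

*Static channels.* As $\varepsilon_c\to0$, the costs have the following orders.

| Channels | FD | Optimal HD | Persistent |
|---|---|---|---|
| $p_s=0.1$ ($\chi\approx1.51$) | $\varepsilon_c^{-1}$ | $\varepsilon_c^{-1}\chi^N$ | $\varepsilon_c^{-2}$ |
| $p_s=p_c$ | $\varepsilon_c^{-2}$ | $\varepsilon_c^{-2}\vartheta^Ny_1\cdots y_N$ | $\varepsilon_c^{-3}$ |

*Fading channels.* Let each link have two states with loss probabilities $0.1$ and $p\ge0.1$, and keep its state with probability $0.8$. The conditions of [1] guarantee stability for $p<0.694\ldots$ and are inconclusive otherwise. Condition (4) reads $0.8848-1.027584\,p>0$, so the exact threshold is $p\approx0.861$.

*Short buffer.* For $\mathbf B=-[1,1]^\top$, the method of [1] needs $v=2$. Here $\mathbf A_u=1.2$ and $\mathbf B_u\ne0$, so by Remark 5 a buffer with $v=1$ already achieves (4).

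## VIII. Conclusions

With jointly designed commands, HD operation leaves the stability region unchanged. Its effect on the cost can nevertheless be unbounded, and Theorem 1 gives the exact order of this effect for static channels and $v$-step controllable plants. We have not determined that order for fading channels, for shorter buffers, or for schedules that use the measured values. Theorem 3 concerns stabilizability only and does not assert that an optimal strategy exists.

## Appendix A: Proof of Proposition 1

Let $\sigma_t$ be the first uplink success at or after slot $t$, and let $\theta_t$ be the first downlink success after $\sigma_t$. By (1) and induction, for $0\le t\le k$,
$$\sigma_t\ge k\iff k-t<\tau_k,\qquad \theta_t\ge k\iff k-t<\phi_k.$$

Condition on the actions and the channel, which are independent of the disturbances. By linearity, we may follow each $\mathbf w_{t-1}$ separately. It causes no input before $\theta_t$, and its effect is estimated exactly after $\sigma_t$. From $\theta_t$ on, it evolves under $\boldsymbol\Phi$. Later packets repeat the commands already stored for it, including the zeros, because $\boldsymbol\Phi^v=\mathbf 0$. Hence
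$$\mathbf x_k=\sum_{t=0}^k\boldsymbol\Phi^{(k-\theta_t)^+}\mathbf A^{\min\{k,\theta_t\}-t}\mathbf w_{t-1}.$$

The terms with $\theta_t\ge k$ cost $c(\phi_k)$. Charging all later cost of the term $t$ to slot $\theta_t$ gives the summand in (2). Costs move by fewer than $v$ slots, so the upper limit of the averages is unchanged. The inner sum in (2) is nonnegative and $\lesssim c(\phi_k)$.

For arbitrary commands, $\mathbf u_0,\dots,\mathbf u_{k-1}$ do not depend on the disturbances with $\theta_t\ge k$. The conditional cost in slot $k$ is therefore at least $c(\phi_k)$. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 2

### A. Preliminaries

Note that $1-p_s$ and $1-p_c$ exceed $1-1/\lambda$. For $j\ge1$, define
$$H(j)=\sum_{l\ge0}p_c^lf(j+l),\qquad G(j)=\sum_{l\ge0}p_s^lH(j+l+1).$$
Each of $f,H,G$ grows by a factor of at least $\lambda$ when $j$ increases by one.

We have $G(j)=\lambda^{j+1}(\varepsilon_s\varepsilon_c)^{-1}\mathbb E(j+1+M_s+M_c)^\kappa$, where $M_s,M_c$ are independent and geometric on $\{0,1,\dots\}$ with success probabilities $\varepsilon_s,\varepsilon_c$. The expectation is $\asymp(j+1/\varepsilon)^\kappa$, so
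$$G(1)\asymp(\varepsilon_s\varepsilon_c\varepsilon^\kappa)^{-1},\qquad G(j+1)\asymp\lambda^j(1+j\varepsilon)^\kappa G(1).\tag{6}$$
In FD operation, $\phi_k$ is distributed as the sum of two independent geometric waiting times, one per link, truncated at $k+1$. Thus $\bar f=(1-p_s)(1-p_c)G(1)$, and $J_{\rm FD}\asymp G(1)$.

For real $n>0$, put
$$\Gamma(n)=\Lambda(\lambda^n),\qquad \beta(n)=b(n\ln\lambda)=1+\frac{\lambda-1}{\varepsilon_s+1/n}.$$

**Lemma 2.** With constants depending only on $\lambda$:

(i) $\Lambda$ and $\Gamma$ are nondecreasing. Multiplying the argument by $t\ge1$ multiplies either function by at most $t^C$. In particular, $\Gamma(n)\lesssim(1+n)^C$.

(ii) If $m$ is large and $n=\lambda^{m\pm\sqrt m}$, then $\Gamma(n)=\beta(n)\Gamma(m)e^{O(1/\sqrt m)}$.

*Proof:* The function $b$ is increasing and concave, with $b(0)=1$ and $b'(0)=\vartheta>1$. Hence $b'(y)/b(y)\le\min\{\vartheta,1/y\}$.

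The function $\Lambda$ is continuous and piecewise smooth. Its elasticity $E(x)=x\Lambda'(x)/\Lambda(x)$ vanishes on $(0,1)$. For $y=\ln x>0$, it satisfies
$$E(x)=b'(y)/b(y)+E(y)/y .$$
So $E\le\vartheta$ on $(1,e)$, and $E\le1+\vartheta$ on $(e,e^e)$. Beyond $e^e$, induction gives $E\le(2+\vartheta)/e\le1+\vartheta$. This proves (i) for $\Lambda$.

The remaining claims follow from the identity $\Gamma(n)=\beta(n)\Lambda(n\ln\lambda)=\beta(n)\Gamma(\log_\lambda n+\log_\lambda\ln\lambda)$, together with $\beta(tn)\le t\beta(n)$ and $\Lambda(1)=1$. ∎

*Stationary laws.* Consider a policy with $\bar f<\infty$. The time-averaged laws of $(\tau_k,\phi_k,a_k)$ are tight. Take a limit $(\tau,\phi,a)$ along a subsequence that attains $\bar f$.

The successor state $(\tau',\phi')$ under (1) has the same law as $(\tau,\phi)$. Hence every integrable function of the state has zero mean drift. For fixed channels, all functions used below are $O(f(\phi))$. Fatou's lemma gives $\mathbb Ef(\phi)\le\bar f$. Equality holds when Lemma 1 applies, by uniform integrability.

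### B. Lower Bound

We may assume that the policy never selects the downlink when $d=0$. Indeed, such a slot increases both ages by one, whatever its outcome. Give it to the uplink instead, and continue to simulate the original policy with a fictitious outcome. By monotonicity of (1), the true ages never exceed the simulated ones. Each remaining downlink slot is preceded by an uplink success since the last downlink success, so its true gap is positive.

For real $n>0$, define
$$S(n)=\mathbb E\big[\lambda^{\min\{\phi,n\}};a=1\big].$$
Balancing the flows into and out of $\{d=0\}$ gives $(1-p_c)\mathbb P[a=2]\le\mathbb P[a=1]$. Therefore
$$S(n)\ge\mathbb P[a=1]\gtrsim1.\tag{7}$$

*Step 1: the cost dominates $S$ at the largest scale.* Zero drift of $H(\phi)$, together with $H(\phi)=f(\phi)+p_cH(\phi+1)$, gives
$$\mathbb Ef(\phi)=(1-p_c)\big(\mathbb E[H(\phi+1);a=1]+\mathbb E[H(\tau+1);a=2]\big).\tag{8}$$
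Define $n^*$ by $\lambda^{n^*}=1+(\lambda-1)/\varepsilon_c$. Bernoulli's inequality gives $n^*\le1/\varepsilon_c$. Let $z=\lambda^{\min\{d,n^*\}}$ and $Z=zG(\tau)$.

If $a=2$, the expected next value of $Z$ is
$$(p_cz+1-p_c)G(\tau+1)\ge\big((1-\varepsilon_c)z+\lambda-1+\varepsilon_c\big)G(\tau)\ge Z.$$
If $a=1$, the drift of $Z$ is
$$-zH(\tau+1)+(1-p_s)\lambda^{\min\{\phi,n^*\}}G(1),$$
and $zH(\tau+1)\le H(\phi+1)$. Zero mean drift and (8) yield
$$\mathbb Ef(\phi)\ge(1-p_s)(1-p_c)G(1)S(n^*).\tag{9}$$

*Step 2: each scale contributes a factor.* Let $m$ exceed a large constant depending only on $\lambda$, and suppose that $n=\lambda^{m+\sqrt m}\le1/\varepsilon_c$. Put $n'=(1-1/m)n$, so that $n'\ge n/2$ and $m+n'\le n$. Now let
$$z=\lambda^{\min\{d,m\}},\qquad Z=z\lambda^\tau\Big(1-\frac{\tau}{n_d}\Big)^+,\qquad n_d=\begin{cases}n,&d=0,\\ n',&d\ge1.\end{cases}$$

Consider a link with margin $\epsilon\in\{\varepsilon_s,\varepsilon_c\}$. The contribution of a failure to the expected next value of $Z$, minus $Z$, equals
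$$z\lambda^\tau\Big[(1-\epsilon)\Big(1-\frac{\tau+1}{n_d}\Big)^+-\Big(1-\frac\tau{n_d}\Big)^+\Big].$$
This is zero for $\tau\ge n_d$. For $\tau<n_d$, it is at least $-(\epsilon+1/n')z\lambda^\tau$, and in that case $z\lambda^\tau\le\lambda^{\min\{\phi,n\}}$.

If $a=2$, then $d\ge1$, and the drift is nonnegative for $\tau\ge n'$. For $\tau<n'$, a success contributes at least $(\lambda-1)\lambda^\tau(1/m-1/n)$. The drift is then at least
$$\lambda^\tau\big[(\lambda-1)(1/m-1/n)-3\lambda^{-\sqrt m}\big]\ge0 .$$

If $a=1$, the drift is at least
$$-(\varepsilon_s+1/n')\lambda^{\min\{\phi,n\}}+(\lambda-1+\varepsilon_s)(1-1/n')\lambda^{\min\{\phi,m\}}.$$

Zero mean drift therefore gives
$$S(n)\ge\frac{(\lambda-1+\varepsilon_s)(1-1/n')}{\varepsilon_s+1/n'}S(m)\ge e^{-C/m}\beta(n)S(m).$$
By Lemma 2(ii),
$$\frac{S(n)}{\Gamma(n)}\ge e^{-C/\sqrt m}\frac{S(m)}{\Gamma(m)}.\tag{10}$$

*Step 3: iteration.* Start from $n^*$ and apply (10) repeatedly, until the argument is below a constant that depends only on $\lambda$. There, $S/\Gamma\gtrsim1$ by (7) and Lemma 2(i). The argument at least halves in each step, so the terms $1/\sqrt m$ have a bounded sum. Thus
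$$S(n^*)\gtrsim\Gamma(n^*)\asymp\Lambda(1/\varepsilon_c).$$
With (9) and Proposition 1, this proves the lower bound, also for arbitrary commands.

### C. Upper Bound

Under policy (3), uplink and downlink runs alternate, and each uplink run ends in a success. A downlink run starts at $\tau=1$. At level $i<r$, it *times out* after $\lfloor m_i\rfloor$ failures, and the next downlink run then has a higher level. Hence Lemma 1 applies, and $\bar f=\mathbb Ef(\phi)$.

Under the stationary law, let $q(d)$ be the probability that a downlink run with gap $d$ starts in a given slot. Let $\bar q_i$ be the sum of $q(d)$ over level $i$. Let $\nu(j)$ be the probability of a downlink success at $\tau=j$. Define $W_{-1}=0$ and
$$W_i=\sum_{d\le m_i}\lambda^dq(d)\quad(0\le i<r),\qquad Y=\sum_{j\ge1}\lambda^j(1+j\varepsilon_c)^\kappa\nu(j).$$

*Step 1: balance equations.* An uplink run has *offset* $j$ if it starts with $\phi=j+1$. The *weight* of such runs is $\lambda^j$ times their starting probability. They arise in two ways.

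- **After a downlink success at $\tau=j$.** This requires $j-1$ preceding failures, so $\lambda^j\nu(j)\le\lambda^jp_c^{j-1}\le\lambda$. At level $i<r$, we have $j\le m_i\le1/\varepsilon_c$. At level $r$, we use $\sum_j(1-\varepsilon_c)^{j-1}(1+j\varepsilon_c)^\kappa\lesssim m_r$. Hence
$$Y\lesssim\sum_{i=0}^rm_i\bar q_i.\tag{11}$$
- **After a timeout from a gap $d$ of level $i<r$.** The offset is $d+\lfloor m_i\rfloor\le2m_i\le1/\varepsilon_c$. The weight is $\lambda^dq(d)(\lambda p_c)^{\lfloor m_i\rfloor}\le\lambda^dq(d)$.

An uplink run of offset $j$ and length $l$ produces the gap $j+l$. Its contribution to $\lambda^{j+l}q(j+l)$ is its weight times
$$(\lambda-1+\varepsilon_s)(1-\varepsilon_s)^{l-1}\le\lambda .$$
For $i<r$, the sum of these factors over $l\le m_i$ is at most
$$\beta_i\triangleq(\lambda-1+\varepsilon_s)\min\{m_i,1/\varepsilon_s\}\in[\lambda,\lambda m_i].$$
Since timeouts raise the level, we obtain
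$$W_i\le\beta_i\big(W_{i-1}+\min\{Y,\lambda m_i\}\big),\qquad i<r,\tag{12}$$
$$\lambda^dq(d)\le\lambda(W_{i-1}+\lambda d),\qquad d\text{ of level }i\le r.\tag{13}$$

*Step 2: $Y$ is bounded.* From (12) and $m_i\ge2\lambda m_{i-1}^2$, induction gives $W_i\le2\lambda^2m_i^2$. Then (13) gives $q(d)\lesssim d^2\lambda^{-d}$. For $i\ge1$, it follows that
$$m_i\bar q_i\lesssim m_{i-1}^2\lambda^{-\sqrt{m_{i-1}}}.$$
These terms have a bounded sum, and $m_0\bar q_0\lesssim1$. So $Y\lesssim1$ by (11).

*Step 3: the product.* Suppose that $r\ge1$. Unrolling (12), with $Y\lesssim1$ and $\beta_i\ge\lambda$, gives $W_{r-1}\lesssim\prod_{i<r}\beta_i$. Moreover,
$$\beta_i/\beta(m_i)\le1+\min\{m_i\varepsilon_s,\,1/(m_i\varepsilon_s)\}.$$
These minima sum to at most $4$, because $m_{i+1}\ge2m_i$. Lemma 2 and $m_{r-1}\le2\log_\lambda(1/\varepsilon_c)$ now give
$$W_{r-1}\lesssim\prod_{i<r}\beta(m_i)\lesssim\Gamma(m_{r-1})\lesssim\Lambda(1/\varepsilon_c).$$
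The resulting bound on $W_{r-1}$ is trivial for $r=0$.

*Step 4: the cost.* Consider an uplink run of offset $j$ together with the following downlink run. The expected sum of $f(\phi)$ over both is at most
$$\sum_{l\ge0}p_s^l\big[f(j+l+1)+(1-p_s)H(j+l+2)\big]\asymp G(j+1).\tag{14}$$
Summing over both kinds of uplink runs and using (6),
$$\mathbb Ef(\phi)\lesssim G(1)(Y+W_{r-1})\lesssim G(1)\Lambda(1/\varepsilon_c).$$
This completes the proof of Theorem 1. ∎

### D. Persistent Policy

Lemma 1 applies again. There are no timeouts, so (14) is the exact expected sum. Also, $\nu(j)=(1-p_c)p_c^{j-1}(1-p_s)\mathbb P[a=1]\asymp p_c^{j-1}$ by (7). Therefore
$$\bar f\asymp G(1)\sum_{j\ge1}(1-\varepsilon_c)^{j-1}(1+j\varepsilon)^\kappa\asymp G(1)/\varepsilon_c .$$
By Lemma 2(i), $\Lambda(1/\varepsilon_c)\lesssim(1+\ln(1/\varepsilon_c))^C$. Proposition 2 follows. ∎

## Appendix C: Proof of Theorem 2

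In Appendices C and D, constants $C$ may depend on the channel.

### A. Necessity

Fix any strategy, and condition on the channel states and the availability of both links. If one link is unavailable throughout slots $k-j,\dots,k-1$, then $\mathbf u_0,\dots,\mathbf u_{k-1}$ do not depend on $\mathbf w_{k-j-1},\dots,\mathbf w_{k-1}$. For either link, this gives
$$\mathbb E[\mathbf x_k^\top\mathbf Q\mathbf x_k]\ge\sum_{j=0}^kg(j)\,\mathbb P[\text{the link is unavailable in slots }k-j,\dots,k-1].$$
Let $\boldsymbol\mu$ be the stationary law of $h_k$, whose entries are positive. Averaging over $k$ gives, for the uplink,
$$J\ge\sum_{j\ge0}g(j)\,\boldsymbol\mu^\top(\operatorname{diag}(\omega)\mathbf D)^j\mathbf 1\ge\min_h\mu_h\sum_{j\ge0}g(j)r_s^j .$$
The series diverges if $\lambda r_s\ge1$. The downlink is treated identically.

### B. Sufficiency

We use the vanishing-discount method of [12], [13]. Consider the MDP of Remark 1 on the states reachable from the initial ones. Its one-stage cost lies between $c(\phi)$ and $Cc(\phi)$. Under (4), Lemma 1 shows that the persistent policy has bounded expected one-stage costs from each state. Hence the optimal $\alpha$-discounted cost satisfies $\sup_{\alpha<1}(1-\alpha)V_\alpha(s)<\infty$ for each $s$.

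*Reachability.* Let $\mathbb S$ be the set of states that can occur once an uplink success has been followed by a downlink success. It is nonempty and closed under transitions.

Each $s'\in\mathbb S$ is produced by a finite pattern of channel states, actions and outcomes that begins with an uplink success and contains a later downlink success. By (1), the pattern produces $s'$ whatever the earlier ages were. Since $\mathbf D$ is irreducible, from every state some action sequence of bounded length reaches $s'$ with probability at least $\eta=\eta(s')>0$.

Now repeat rounds consisting of an uplink run until success, a downlink run until success, and such a sequence. For some $p<1/\lambda$, the round lengths satisfy $\mathbb E[p^{-L_i}\mid\text{past}]\le C$. During round $i\ge2$, we have $\phi\le L_{i-1}+L_i$, so the round costs at most $Cp^{-L_{i-1}-L_i}$. Round $i-1$ is needed with probability at most $(1-\eta)^{i-2}$. Thus $s'$ can be reached from any $s$ with a finite expected cost $C(s,s')$, and
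$$V_\alpha(s)\le C(s,s')+V_\alpha(s').\tag{15}$$

*Relative values.* Fix $s_1\in\mathbb S$, and put
$$\bar c=\sup_\alpha(1-\alpha)V_\alpha(s_1),\qquad F=\{s_1\}\cup\{s\in\mathbb S:c(\phi)<\bar c\},\qquad \underline V_\alpha=\min_FV_\alpha .$$
The set $F$ is finite, and $\underline V_\alpha\le\bar c/(1-\alpha)$.

Outside $\mathbb S$, the age $\phi$ increases in every slot. So before the hitting time $T_F$ of $F$, at most a fixed number $N_0$ of slots cost less than $\bar c$. Under a discount-optimal policy,
$$V_\alpha(s)\ge\mathbb E\Big[\frac{1-\alpha^{T_F}}{1-\alpha}\bar c+\alpha^{T_F}\underline V_\alpha\Big]-N_0\bar c\ge\underline V_\alpha-N_0\bar c .$$
By (15), we also have $V_\alpha(s)-\underline V_\alpha\le\max_{s'\in F}C(s,s')$.

*Limit.* Along some sequence $\alpha\uparrow1$, we therefore have $(1-\alpha)\underline V_\alpha\to J^\circ<\infty$ and $V_\alpha-\underline V_\alpha\to U$ pointwise, with $U$ bounded below. Each state has finitely many successors, so the discounted Bellman equation passes to the limit:
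$$J^\circ+U(s)=\min_a\big\{\operatorname{cost}(s,a)+\mathbb E[U(s')\mid s,a]\big\}.$$
A minimizer defines a stationary and deterministic policy, and telescoping shows that its cost is at most $J^\circ$. Conversely, the upper Cesàro limit dominates the upper Abel limit. Hence every policy has $J\ge\limsup_{\alpha\uparrow1}(1-\alpha)\mathbb EV_\alpha(s_0)\ge J^\circ$. ∎

## Appendix D: Proof of Theorem 3

Let $\mathbf b_k^j$ be the command stored for slot $k+j$ at the start of slot $k$, with $\mathbf b_k^{v-1}=\mathbf 0$. The controller knows the buffer. Choosing a packet is therefore equivalent to choosing its difference $\boldsymbol\Delta_k$ from the buffer. Let the superscript $u$ denote the unstable coordinates, and put
$$\mathbf z_k=\mathbf x_k^u+\sum_{j=0}^{v-1}\mathbf A_u^{-j-1}\mathbf B_u\mathbf b_k^j .$$
Direct substitution gives
$$\mathbf z_{k+1}=\mathbf A_u\mathbf z_k+\gamma_k\mathbf B_v\boldsymbol\Delta_k+\mathbf w_k^u.\tag{16}$$
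We say that a sequence has *finite power* if its time-averaged second moments are bounded. The implication 1 ⇒ 2 is immediate.

### A. Necessity (2 ⇒ 3)

The necessity part of Appendix C gives $\lambda r_s<1$.

We next show that $\mathbf z_k$ may be assumed to have finite power. Let the strategy transmit in every slot, resending the buffer when it would otherwise be silent. Entry $j$ of a packet delivered in slot $k$ is applied iff the next $j$ downlink slots fail. The conditional probability of this event depends only on $(h_k,j)$, so it is either zero or at least some $\eta>0$.

Set the entries of the first kind to zero, which almost surely changes no input. Every delivered entry $\mathbf b$ for a slot $l$ then satisfies $\mathbb E[|\mathbf B\mathbf b|^2;\text{delivered}]\le\eta^{-1}\mathbb E|\mathbf B\mathbf u_l|^2$. The sequence $\mathbf B\mathbf u_l=\mathbf x_{l+1}-\mathbf A\mathbf x_l-\mathbf w_l$ has finite power, and hence so does $\mathbf z_k$.

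Write $|\mathbf z|_{\mathbf X}^2=\mathbf z^\top\mathbf X\mathbf z$. Define $\mathbf X_h^0=\mathbf 0$ and
$$|\mathbf z|^2_{\mathbf X_h^{i+1}}=|\mathbf z|^2+\xi_h|\mathbf A_u\mathbf z|^2_{\bar{\mathbf X}_h^i}+(1-\xi_h)\min_{\boldsymbol\Delta}|\mathbf A_u\mathbf z+\mathbf B_v\boldsymbol\Delta|^2_{\bar{\mathbf X}_h^i}.\tag{17}$$
These matrices are nondecreasing in $i$. Let $\mathbf R_u\succ0$ be the covariance of $\mathbf w_k^u$. Telescoping with (16) and (17) gives
$$\sum_{k<T}\mathbb E|\mathbf z_k|^2\ge\sum_{k<T}\mathbb E\operatorname{Tr}\big(\mathbf X_{h_{k+1}}^{T-1-k}\mathbf R_u\big).$$
Divide by $T$ and let $T\to\infty$. This shows that $\sum_h\mu_h\operatorname{Tr}(\mathbf X_h^i\mathbf R_u)$ is bounded in $i$, so $\mathbf X_h^i\to\mathbf X_h\succeq\mathbf I$. The minimum in (17) is continuous at positive definite matrices, so the limit is a fixed point. A linear minimizer $\boldsymbol\Delta=\mathbf K_h\mathbf z$ then satisfies (5).

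### B. Sufficiency (3 ⇒ 1)

Divide time into frames. Each frame consists of an uplink run until success, followed by $L$ downlink slots.

Suppose that a frame starts in slot $t$ and that its uplink run lasts $M$ slots. Since $\lambda r_s<1$,
$$\mathbb E\sum_{j=0}^M|\mathbf z_{t+j}|^2\le C(\mathbb E|\mathbf z_t|^2+1).$$
The controller computes $\hat{\mathbf z}_{t+M}=\mathbf A_u\mathbf z_{t+M-1}$ from the received measurement. In the downlink slots, it uses
$$\boldsymbol\Delta_k=\mathbf K_{h_k}\hat{\mathbf z}_k,\qquad \hat{\mathbf z}_{k+1}=(\mathbf A_u+\gamma_k\mathbf B_v\mathbf K_{h_k})\hat{\mathbf z}_k .$$
By (5), $\mathbb E|\hat{\mathbf z}_k|^2_{\mathbf X_{h_k}}$ contracts by a factor $\zeta<1$ in each of these slots. The error $\mathbf z_k-\hat{\mathbf z}_k$ involves at most $L+1$ disturbances, so its second moment is at most a constant $C_L$. The start $t'$ of the next frame therefore satisfies
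$$\mathbb E|\mathbf z_{t'}|^2\le C\zeta^L(\mathbb E|\mathbf z_t|^2+1)+2C_L,$$
where $C$ does not depend on $L$.

Choose $L$ with $C\zeta^L<1$. The second moments at the frame starts are then bounded, and so is the expected sum of $|\mathbf z_k|^2+|\boldsymbol\Delta_k|^2$ over each frame. The first $T$ slots lie in the first $T$ frames, so $\mathbf z_k$ and $\boldsymbol\Delta_k$ have finite power.

Each stored or applied command is a sum of at most $v$ recent entries of the $\boldsymbol\Delta_k$. Hence $\mathbf u_k$ and $\mathbf x_k^u$ have finite power. The remaining coordinates form a stable system driven by inputs of finite power. Thus $J<\infty$. ∎
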